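\documentclass[12pt, a4paper]{article}
\usepackage{amsmath, amssymb, bm, anysize, hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_N}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of Theorem \ref{#1}:}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{Aliasing, resolution and efficient sequential estimation for the elementary chirp model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares estimation of a sum of $p$ elementary chirps from $N$ noisy samples. Chirps with distinct frequency rates can be linearly dependent. We find the exact size of the smallest irreducible relation with a given denominator, and deduce a finite test for identifiability. The least squares estimator is shown to be strongly consistent and asymptotically normal at every identifiable parameter, with a covariance given by Gauss sums. The parameter may vary with $N$: frequency rates at distance $h_N$ are resolved whenever $h_NN^{2+1/(4p-2)}\to\infty$, and no estimator does better in the worst case. We prove that the usual sequential estimator never has the limit law of the least squares estimator when $p\ge3$, and almost never when $p=2$. We then give a refitted sequential procedure that finds $p$ and returns a least squares estimator throughout the above range, using $p+1$ one-dimensional global searches. The errors need only two moments, and no number-theoretic conjecture is used.
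\end{abstract}

\noindent\textit{\textbf{Index Terms-}} Elementary chirp, identifiability, Gauss sums, resolution limit, sequential least squares, consistency, asymptotic normality.

\section{Introduction}
The subject of this paper is the multiple-component elementary chirp model
\begin{equation}\label{model}
y(t)=\sum_{k=1}^{p}A_k^0e^{i\beta_k^0t^2}+\epsilon(t);\qquad t=1,\dots,N.
\end{equation}
The complex amplitudes $A_k^0$ and the frequency rates $\beta_k^0\in\T=\mathbb R/2\pi\Z$ are to be estimated, and $\epsilon(t)$ is noise (see Assumption \ref{ass1}). The number $p$ is fixed, but the procedure of subsection \ref{refit} does not need to know it.

Mittal, Grover, Kundu and Mitra \cite{mgkm} studied the least squares estimators (LSEs) for \eqref{model}, and also sequential LSEs, which fit and subtract one component at a time. They assume fixed distinct rates, bounded and strictly ordered amplitudes, and a fourth moment. Their main results, Theorems 5, 6, 9 and 11, state that both estimators are strongly consistent and share a normal limit with independent components. The proof of the sequential limit law uses a number-theoretic conjecture from \cite{gkm}. Later work gives algorithms with a fixed number of iterations \cite{mgkm2}, weighted LSEs \cite{mkm} and a modified Newton--Raphson method \cite{nk}. Shukla et al.\ \cite{shukla} treat a loss of orthogonality in the related model with equal chirp rates.

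Distinctness of the rates cannot be sufficient, because chirps can alias. For example,
\[
e^{i\pi t^2/2}=\tfrac{1+i}{2}+\tfrac{1-i}{2}\,e^{i\pi t^2}\qquad\text{for every integer }t.
\]
Also, the case of close frequency rates, which motivates much of \cite{mgkm}, is examined there only by simulation. We correct and strengthen the main results of \cite{mgkm} in three steps.

First, we determine which denominators can occur in a relation among a given number of chirps (Theorem \ref{thcircuit}). The answer is an exact formula, in which the powers of $2$ contribute Fibonacci numbers. It gives a finite test for identifiability and a complete list of exceptional rates for $p=2$ (Theorem \ref{thident}).

Second, we prove consistency and asymptotic normality of the LSE under identifiability alone, which is a necessary condition. These results are uniform in the parameter. Consistency holds down to the separation $N^{-2-1/(4p-2)}$, which is optimal (Theorems \ref{thcons}--\ref{thclt}).

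Third, we show that the limit law in \cite[Theorem 11]{mgkm} fails at every parameter when $p\ge3$ (Theorem \ref{thseq}). We replace it by a sequential procedure that has all the above properties of the LSE (Theorem \ref{threfit}).

Several ingredients come from earlier work. Number-theoretic properties of finite chirps are studied by Casazza and Fickus \cite{cf}. Theorem \ref{thcircuit} is an analogue of the theorem of Conway and Jones \cite{cj} on vanishing sums of roots of unity. Its reduction to prime powers uses the splitting theorem of Lovitz and Petrov \cite{lp}, and the counting of components in Theorem \ref{thident} follows their approach to uniqueness. For colliding sinusoids the stability exponent $2p-1$ is known; see Batenkov, Goldman and Yomdin \cite{bgy}, and Wen et al.\ \cite{wen} for recent results on least squares. Comparing atomic measures through polynomial moments is also familiar from mixture models \cite{hk,wy}. The new point here is a global stability bound that survives the rational resonances, which are dense in $\T$. Refitting after each greedy step is the idea behind RELAX \cite{relax} and Newtonized matching pursuit \cite{nomp}. We add a search over rational shifts.

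Section \ref{secid} deals with identifiability, Section \ref{secest} with the three estimators, and Section \ref{secconc} concludes. The proofs are in the appendices.

\section{Identifiability of the Elementary Chirp Model}\label{secid}
Write $e_\beta(t)=e^{i\beta t^2}$ for $t\ge1$. The \emph{order} of $\beta$ is its order in the group $\T$. It equals $q$ if $\beta=2\pi a/q$ in lowest terms, and is infinite if $\beta\notin2\pi\Q$.

\subsection{Linear Relations among Chirps}
A finite set $R\subset\T$ is a \emph{circuit} if the sequences $e_\beta$, $\beta\in R$, are linearly dependent while every proper subfamily is independent. Its \emph{level} is the least common multiple of the orders of the differences of its elements.

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. For $j\ge0$ and an odd prime $\ell$, put
\begin{align*}
\psi(\ell^{2j+1})&=\frac{\ell+3}{2}\Big(\frac{\ell+1}{2}\Big)^{j},&
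\psi(\ell^{2j+2})&=2\Big(\frac{\ell+1}{2}\Big)^{j+1},\\
\psi(2^{2j+2})&=F_{j+4},&\psi(2^{2j+3})&=2F_{j+3}.
\end{align*}
For $q\ge3$ with $q\not\equiv2\pmod4$ and prime factorization $q=\prod\ell^{n_\ell}$, put
\[
\psi(q)=2+\sum_{\ell\mid q}\big(\psi(\ell^{n_\ell})-2\big).
\]

\begin{theorem}\label{thcircuit}
Every circuit has finite level. A circuit of level $q$ exists if and only if $q\ge3$ and $q\not\equiv2\pmod4$. In that case the smallest one has exactly $\psi(q)$ elements.
\end{theorem}
\textit{Proof} See subsection A.1.\medskip

Thus circuits of three chirps have level $3$ or $4$, and the new levels for four chirps are $5,8,9,12$. An odd prime $\ell$ can divide the level of a circuit of at most $2p$ chirps exactly when $\ell\le4p-3$.

\subsection{Identifiable Parameters}
Let $\bm\theta_k=(A_{Rk},A_{Ik},\beta_k)$, where $A_k=A_{Rk}+iA_{Ik}$. Put $\vv=(\bm\theta_1,\dots,\bm\theta_p)\in(\mathbb R^2\times\T)^p$ and $\mu_{\vv}=\sum_kA_ke_{\beta_k}$. We call $\vv$ \emph{identifiable} if $\mu_{\vv'}=\mu_{\vv}$ holds only when the $p$ components of $\vv'$ are a permutation of those of $\vv$. This forces non-zero amplitudes and linearly independent chirps. Two vectors with the same signal give the same data, so no estimator can be consistent at both.

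Let $\mathcal Z$ be the set of non-identifiable vectors, and define the finite set
\[
\Gamma_p=\{0\}\cup\{2\pi a/q:\ a\in\Z,\ \psi(q)\le2p\}\subset\T .
\]

\begin{theorem}\label{thident}
The set $\mathcal Z$ is closed. If $\vv$ has non-zero amplitudes and distinct rates, the following hold.
\begin{enumerate}
\item[(a)] $\vv\in\mathcal Z$ if and only if, for some index set $I$ with $|I|\ge2$, the signal $\sum_{k\in I}A_ke_{\beta_k}$ has a second representation by at most $|I|$ chirps such that all rates in the two representations differ pairwise by elements of $\Gamma_p$. In particular, $\vv$ is identifiable if $\beta_j-\beta_k\notin\Gamma_p$ for all $j\ne k$.
\item[(b)] Let $p=2$ and let $q$ be the order of $\beta_1-\beta_2$. If $q\in\{2,3,4\}$, then $\vv\in\mathcal Z$. If $q\in\{5,6,8,9,12\}$, then $\vv\in\mathcal Z$ exactly when $A_2/A_1$ lies in a finite non-empty set depending on $\beta_1-\beta_2$. In all other cases $\vv$ is identifiable.
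\end{enumerate}
\end{theorem}
\textit{Proof} See subsection A.2.

\section{Multiple-Component Elementary Chirp Model}\label{secest}
We measure errors at a resolution $h\in(0,1]$ by
\[
d_h(\vv,\vv')=\min_{\varsigma}\max_k\Big\{|A_k-A'_{\varsigma(k)}|+h^{-1}|\beta_k-\beta'_{\varsigma(k)}|\Big\},
\]
where $\varsigma$ runs over permutations and distances between rates are taken in $\T$. For $\delta>0$, let
\[
\mathcal V(h,\delta)=\big\{\vv:\ \max_k|A_k|\le1/\delta,\ \ d_h(\vv,\mathcal Z)\ge\delta\big\}.
\]
By Theorem \ref{thident}(a), $\vv\in\mathcal V(h,\delta)$ whenever
\begin{equation}\label{suff}
\delta\le|A_k|\le1/\delta\quad\text{for all }k,\qquad\operatorname{dist}(\beta_j-\beta_k,\Gamma_p)\ge2\delta h\quad\text{for all }j\ne k.
\end{equation}

\begin{assumption}\label{ass1}
The $\epsilon(t)$ are i.i.d.\ with $E\epsilon(t)=0$, $E\epsilon(t)^2=0$ and $E|\epsilon(t)|^2=\sigma^2\in(0,\infty)$.
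\end{assumption}

\begin{assumption}\label{ass2}
The true vector $\vv^0$, which may depend on $N$, belongs to $\mathcal V(h_N,\delta)$. Here $\delta>0$ is fixed, $h_N=\Delta_N/N^2$, $0<\Delta_N\le1$ and $N\Delta_N^{4p-2}\to\infty$.
\end{assumption}

Assumption \ref{ass1} is weaker than the noise assumption of \cite{mgkm}. Since $\mathcal Z$ is closed and $d_h\ge d_1$, \emph{every fixed identifiable vector satisfies Assumption \ref{ass2} with $\Delta_N=1$}. Because the sequence $\vv^0$ is arbitrary, results proved under this assumption hold uniformly over $\mathcal V(h_N,\delta)$. We write
\[
\ip{f}{f'}=\frac1N\sum_{t=1}^Nf(t)\overline{f'(t)},\qquad\|f\|_N^2=\ip ff .
\]

\subsection{Least Squares Estimators}
Let $Q(\vv)=\sum_{t\le N}|y(t)-\mu_{\vv}(t)|^2$. By an LSE we mean any estimator $\hat\vv$ with $Q(\hat\vv)\le\inf Q+1/N$. The infimum is over all $p$-component vectors, with no constraint on amplitudes or separation. The components of $\hat\vv$ are labelled by a permutation attaining $d_{h_N}(\hat\vv,\vv^0)$.

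\begin{theorem}\label{thcons}
Under Assumptions \ref{ass1} and \ref{ass2},
\[
d_{h_N}(\hat\vv,\vv^0)=O_p\big((N\Delta_N^{4p-2})^{-1/2}\big).
\]
If $\Delta_N=1$, then also $d_{h_N}(\hat\vv,\vv^0)\xrightarrow{a.s.}0$. In particular, the LSE is strongly consistent at every fixed identifiable vector.
\end{theorem}
\textit{Proof} See subsection B.1.\medskip

The growth condition in Assumption \ref{ass2} cannot be weakened.

\begin{theorem}\label{thlower}
Let the errors be Gaussian and satisfy Assumption \ref{ass1}. Let $\delta\le4^{-p}$, $h_N=\Delta_N/N^2$ with $0<\Delta_N\le1$, and $\liminf N\Delta_N^{4p-2}<\infty$. Then no estimator has $d_{h_N}$-error tending to zero in probability for all sequences $\vv^0\in\mathcal V(h_N,\delta)$.
\end{theorem}
\textit{Proof} See subsection B.1.\medskip

For two components the resolution limit is therefore $N^{-13/6}$.

To state the limit law, let $\bm D=\operatorname{diag}(N^{-1/2},N^{-1/2},N^{-5/2})$ and $\bm{\mathcal D}=\operatorname{diag}(\bm D,\dots,\bm D)$. With $\dot\mu(t)$ the row gradient of $\mu_{\vv}(t)$ at $\vv^0$, put
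\[
\mathcal E_N=2\,\bm{\mathcal D}\,\re\Big\{\sum_{t=1}^N\dot\mu(t)^{\mathsf H}\dot\mu(t)\Big\}\bm{\mathcal D}.
\]
For Gaussian errors, $\sigma^2\mathcal E_N^{-1}$ is the scaled Cram\'er--Rao bound. We also need the normalized Gauss sum $g(\beta)=\lim_NN^{-1}\sum_{t\le N}e^{i\beta t^2}$. It vanishes if $\beta$ has infinite order. If $\beta$ has order $q$, the classical evaluation gives
\begin{equation}\label{gauss}
|g(\beta)|=\begin{cases}q^{-1/2},&q\text{ odd},\\0,&q\equiv2\pmod4,\\(2/q)^{1/2},&q\equiv0\pmod 4.\end{cases}
\end{equation}

\begin{theorem}\label{thclt}
Suppose that Assumptions \ref{ass1} and \ref{ass2} hold and that $N\Delta_N^{8p-6}\to\infty$. Then
\[
(\hat\vv-\vv^0)\bm{\mathcal D}^{-1}\mathcal E_N^{1/2}\xrightarrow{d}\mathcal N_{3p}(0,\sigma^2\bm I).
\]
In particular, let $\vv^0$ be fixed and identifiable. Define the matrices $G_{jk}=g(\beta_k^0-\beta_j^0)$ and $H_{jk}=\re(\overline{A_j^0}G_{jk}A_k^0)$, and put
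\begin{equation}\label{abw}
a_k=N^{1/2}(\hat A_k-A_k^0),\quad b_k=N^{5/2}(\hat\beta_k-\beta_k^0),\quad w_k=a_k+\tfrac i3A_k^0b_k .
\end{equation}
Then $\bm b\xrightarrow{d}\mathcal N_p(0,\frac{45}{8}\sigma^2H^{-1})$, the vector $\bm w$ converges to the centred circular complex normal law with covariance $\sigma^2G^{-1}$, and $\bm b$ and $\bm w$ are asymptotically independent.
\end{theorem}
\textit{Proof} See subsection B.1.\medskip

When $G=\bm I$, this is the law in \cite[Theorem 6]{mgkm}, whose $k$th marginal is denoted there by $\mathcal N_3(0,\sigma^2\bm\Sigma_k^{-1})$. Otherwise the law is different. For instance, take an identifiable pair with real amplitudes and $\beta_2^0-\beta_1^0=2\pi/5$. Then $G_{12}=5^{-1/2}$, and both rate variances are multiplied by $5/4$.

\subsection{Sequential Least Squares Estimators}
The sequential estimator of \cite{mgkm} starts from $y_1=y$. For $k=1,\dots,p$ it takes a maximizer $\breve\beta_k$ of $|\ip{y_k}{e_\beta}|$ and sets
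\begin{equation}\label{seq}
\breve A_k=\ip{y_k}{e_{\breve\beta_k}},\qquad y_{k+1}=y_k-\breve A_ke_{\breve\beta_k}.
\end{equation}
Since $\|e_\beta\|_N=1$, this is both the sequential LSE and the sequential approximate LSE.

\begin{theorem}\label{thseq}
Let Assumption \ref{ass1} hold, and let $\vv^0$ be fixed, with $p\ge2$, non-zero amplitudes and distinct rates.
\begin{enumerate}
\item[(a)] Suppose that $(\breve{\bm\theta}_k-\bm\theta_k^0)\bm D^{-1}\xrightarrow{d}\mathcal N_3(0,\sigma^2\bm\Sigma_k^{-1})$ for every $k$. Then $p=2$, and $\beta_1^0-\beta_2^0$ has finite order $q\equiv2\pmod4$. The same conclusion holds if $\vv^0$ is identifiable and the limits are the marginals of the law in Theorem \ref{thclt}.
\item[(b)] Conversely, if $p=2$, $|A_1^0|>|A_2^0|$, $q\equiv2\pmod4$ and $q\ge14$, then $\breve\vv$ has the limit law of the LSE.
\end{enumerate}
\end{theorem}
\textit{Proof} See subsection B.2.\medskip

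The proof of (a) uses only that \eqref{seq} holds with probability tending to one. So the failure cannot be cured by a different rule for $\breve\beta_k$, or by the amplitude bound imposed in \cite{mgkm}.

\subsection{Refitted Sequential Least Squares Estimators}\label{refit}
Choose integers $L_N\to\infty$, growing as slowly as desired. The \emph{window} of a rate $\gamma$ is
\[
W(\gamma)=\big\{\gamma+2\pi a/q+u/N^2:\ 1\le a\le q\le L_N,\ |u|\le L_N\big\}.
\]
Start with $k=0$, the fit $f_0=0$ and an empty list $\mathcal C_0$ of centres.\medskip

\noindent\textbf{Step 1:} Let $\gamma_{k+1}$ maximize $|\ip{y-f_k}{e_\beta}|$ over the grid $\beta=2\pi j/(8N^2)$. If the maximum is at most $N^{-1/2}\log N$, or if $k=N$, stop. Return $\check p=k$ and the parameter vector $\check\vv$ of $f_k$.\medskip

\noindent\textbf{Step 2:} Form $\mathcal C_{k+1}$ by appending $\gamma_{k+1}$ and the rates of $f_k$ to $\mathcal C_k$.\medskip

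\noindent\textbf{Step 3:} Consider the $(k+1)$-component signals with amplitudes of modulus at most $N$ and rates in $\bigcup_{\gamma\in\mathcal C_{k+1}}W(\gamma)$. Let $f_{k+1}$ minimize the residual sum of squares among them, to within $1/N$. Increase $k$ by one and return to Step 1.

\begin{theorem}\label{threfit}
Under Assumptions \ref{ass1} and \ref{ass2}, with probability tending to one, $\check p=p$ and $Q(\check\vv)\le\inf Q+1/N$. If $\Delta_N=1$, this holds almost surely for all large $N$. Consequently, Theorems \ref{thcons} and \ref{thclt} hold with $\check\vv$ in place of $\hat\vv$.
\end{theorem}
\textit{Proof} See subsection B.3.\medskip

\noindent\textbf{Remark:} The procedure does not use $p$, $\sigma$, $\delta$ or $\Delta_N$. Step 1 is one fast Fourier transform of length $8N^2$. In Step 3 each rate ranges over $O(p^2L_N^3)$ intervals of length $N^{-2}$, compared with order $N^2$ intervals for the LSE. Step 3 is still a joint minimization, and an exhaustive search in it has a cost exponential in $p$.

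\section{Conclusion}\label{secconc}
For a fixed number of components, identifiability is the only condition needed for estimation at the Gaussian Cram\'er--Rao bound in the elementary chirp model, and it can be checked on an explicit finite set of rational shifts. Subtracting one component at a time almost never reproduces the limit law of the LSE. Refitting within small windows does, and it also reaches the optimal resolution. The results are asymptotic, and no numerical study is reported. We have not shown that the exponent $8p-6$ in Theorem \ref{thclt} is necessary, and the orders $2,6,10$ are not covered by Theorem \ref{thseq}(b).

\section*{Appendix A}
\subsection*{A.1\quad Proof of the result on linear relations}

\begin{lemma}\label{weyl}
Let $\gamma_N=\gamma+\rho_N$ with real $\rho_N\to0$. If $\gamma\notin2\pi\Q$, or if $N^2|\rho_N|\to\infty$, then
\[
\sup_\alpha\max_{M\le N}\Big|\sum_{t\le M}e^{i(\alpha t+\gamma_Nt^2)}\Big|=o(N).
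\]
\end{lemma}
\textit{Proof:} We use the two classical estimates of van der Corput \cite[Chapter 2]{gk}. Let $\gamma\notin2\pi\Q$ and fix $m$. The differencing inequality bounds the squared modulus of the sum by $\frac{N+m}{m}\big(N+2\sum_{1\le j<m}|\sin j\gamma_N|^{-1}\big)=N^2/m+O(N)$, and $m$ is arbitrary. If $\gamma\in2\pi\Q$, then $e^{i\gamma t^2}$ is periodic, hence a fixed combination of linear phases. The second derivative test then gives $O(N|\rho_N|^{1/2}+|\rho_N|^{-1/2})=o(N)$.\done

Split a combination of chirps according to the classes of its rates modulo $2\pi\Q$. Each part is a chirp times a periodic sequence, and different parts are orthogonal in the mean by Lemma \ref{weyl}. So if the combination has mean square zero, every part vanishes identically. This shows that circuits have finite level. It also shows that the matrix $G$ is positive definite for independent chirps.

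If $e_\gamma$ is constant, then $3\gamma=5\gamma=0$ and so $\gamma=0$. Hence a circuit has at least three elements, and its level is at least $3$. Translates of circuits are circuits. We may therefore work with $\chi_r(t)=e^{2\pi irt^2}$, $r\in\Q/\Z$. A finitely supported function $c$ with $\sum_rc(r)\chi_r=0$ is called a \emph{relation}.

Fix a prime $\ell$, and consider functions $c$ on the elements of $\Q/\Z$ of $\ell$-power order. Put
\[
(Tc)(s)=\sum_{\ell^2r=s}c(r),\qquad c_j=T^jc .
\]
For odd $\ell$, let $\kappa=\ell$ and let $\mathcal Q$ be the set of non-zero quadratic residues modulo $\ell$. For $\ell=2$, let $\kappa=8$ and $\mathcal Q=\{1\}$. A \emph{block} is a coset of $\kappa^{-1}\Z/\Z$. We call $c$ \emph{balanced} if $\sum_{r\in B}c(r)e^{2\pi ira}=0$ for every block $B$ and every $a\in\mathcal Q$.

\begin{lemma}\label{tree}
(a) A function $c$ is a relation if and only if every $c_j$, $j\ge0$, is balanced.

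\noindent(b) Let $c$ be a non-zero relation on a circuit $R$. There is a largest $J$ with $c_J\ne0$. Suppose that $U$ is a coset of $\ell^{-n}\Z/\Z$, $n\ge1$, and that $1_Uc_J$ is a non-zero relation. Then $\ell^{2J}R\subset U$, so the level of $R$ divides $\ell^{2J+n}$.
\end{lemma}
\textit{Proof:} (a) Modulo any large power of $\ell$, the squares of the integers prime to $\ell$ are exactly the numbers $a+\kappa x$ with $a\in\mathcal Q$ and $x\in\Z$. Different blocks give different characters of $x$. So $\sum c(r)\chi_r(t)$ vanishes for all $t$ prime to $\ell$ if and only if $c$ is balanced. Replacing $t$ by $\ell t$ replaces $c$ by $Tc$.

(b) For large $j$ the function $c_j$ is balanced and supported at $0$, so it vanishes. Now let $c'(r)=c(r)1_U(\ell^{2J}r)$. For $j<J$ we have $c'_j(s)=c_j(s)1_U(\ell^{2(J-j)}s)$, and this indicator is constant on blocks. Also $c'_J=1_Uc_J$. By (a), $c'$ is a non-zero relation. Its support lies in $R$, so it equals $R$.\done

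For the constructions, say that a relation has \emph{depth at least $n$} if its restriction to some coset of $\ell^{-(n-1)}\Z/\Z$ is not a relation. Every relation is a sum of relations on circuits contained in its support. Hence the support of a relation of depth at least $n$ contains a circuit of level at least $\ell^n$. Further, if $c$ is balanced and $Tc$ is a relation of depth at least $n$, then $c$ is a relation of depth at least $n+2$.

The numbers $\psi(\ell^n)$ increase strictly with $n$. So, once the lower bound is known, a relation of depth at least $n$ on at most $\psi(\ell^n)$ points yields a circuit of level exactly $\ell^n$ and size $\psi(\ell^n)$.

\begin{lemma}\label{odd}
For odd $\ell$ and $n\ge1$, the smallest circuit of level $\ell^n$ has $\psi(\ell^n)$ elements.
\end{lemma}
\textit{Proof:} Put $m=(\ell+1)/2$. Chebotarev's theorem \cite{tao} says that every square submatrix of $(e^{2\pi iab/\ell})_{0\le a,b<\ell}$ is non-singular. Apply it to the rows $\mathcal Q$ and $\mathcal Q\cup\{0\}$. A non-zero balanced function on a block then has at least $m$ support points, and at least $m+1$ if its sum is zero. Moreover, any $m$ points of a block carry a balanced function with any prescribed sum.

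Let $c,R,J$ be as in Lemma \ref{tree}(b). The fibres of $r\mapsto\ell^2r$ are unions of blocks, so $|\supp c_j|\ge m|\supp c_{j+1}|$. If $c_J$ is supported in one block, its sum is zero. Then $|R|\ge(m+1)m^J=\psi(\ell^{2J+1})$, and the level divides $\ell^{2J+1}$. Otherwise $|R|\ge2m^{J+1}=\psi(\ell^{2J+2})$. The restriction of $c_J$ to any fibre is a relation, so the level divides $\ell^{2J+2}$. Monotonicity of $\psi(\ell^n)$ gives the lower bound.

Any $m+1$ points of a block carry a non-zero relation, and it has depth at least $1$. For depth at least $2$, take two blocks in one fibre, with balanced functions on $m$ points each and with sums $1$ and $-1$. Finally, every function $c'$ equals $Tc$ for a balanced $c$ with $m$ points above each point of $\supp c'$. Lifting the two relations $j$ times gives the sizes $(m+1)m^j$ and $2m^{j+1}$.\done

\begin{lemma}\label{two}
For $n\ge2$, the smallest circuit of level $2^n$ has $\psi(2^n)$ elements.
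\end{lemma}
\textit{Proof:} A \emph{pair} is a set $\Pi=\{s,s+\frac12\}$. Choose $r_0$ with $4r_0=s$. The preimage of $\Pi$ under $r\mapsto4r$ is the block formed by the pairs $\Pi_a=\{r_0+\frac a8,r_0+\frac a8+\frac12\}$, $0\le a\le3$. Suppose that a function takes the values $(x_a,y_a)$ on $\Pi_a$. Put $s_a=x_a+y_a$, $d_a=x_a-y_a$ and $\omega=e^{i\pi/4}$. The balance condition on this block, and the values $(X,Y)$ on $\Pi$ of the image under $T$, are
\begin{equation}\label{block}
\sum_{a=0}^3\omega^ad_a=0,\qquad X=s_0+s_2,\qquad Y=s_1+s_3 .
\end{equation}

\textit{Lower bound.} Let $c,R,J$ be as in Lemma \ref{tree}(b). The relation on $R$ is unique up to a scalar, so we may take its values in a cyclotomic field containing $\omega$. Let $\nu$ be a valuation of this field with $\nu(2)=1$. Then $\nu(1-i)=\frac12$, and $\nu(1+\omega^a)=\frac14$ for odd $a$.

Call a pair \emph{active} for $c_j$ if the values $(x,y)$ of $c_j$ on it are not both zero. Call it \emph{thin} if $x+y\ne0$ and $u=(x-y)/(x+y)$ satisfies $\nu(u-1)>\frac12$. This does not depend on the order of $x$ and $y$. An active pair with $xy=0$ is thin. Let $n_j(\Pi)=\#\{r\in R:4^jr\in\Pi\}$. We claim that every active pair satisfies
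\begin{equation}\label{fib}
n_j(\Pi)\ge F_{j+2},\qquad\text{and}\qquad n_j(\Pi)\ge F_{j+3}\ \text{ if $\Pi$ is not thin.}
\end{equation}
This is clear for $j=0$. Assume it for $j$, and let $\Pi$ be active for $c_{j+1}$.

If only one $\Pi_a$ is active, then $d_a=0$ by \eqref{block}. So $\Pi_a$ is not thin and $n_{j+1}(\Pi)\ge F_{j+3}$. Also $XY=0$, so $\Pi$ is thin.

If at least two are active, then $n_{j+1}(\Pi)\ge2F_{j+2}\ge F_{j+3}$. Suppose that $n_{j+1}(\Pi)<F_{j+4}$; we must show that $\Pi$ is thin. Since $F_{j+4}=F_{j+2}+F_{j+3}\le3F_{j+2}$, exactly two pairs $\Pi_a,\Pi_b$ are active and both are thin. If $a\equiv b\pmod2$, then $XY=0$. Otherwise take $a$ even. By \eqref{block}, $\rho=Y/X=-\omega^{a-b}u_a/u_b$, where $\nu(u_a/u_b-1)>\frac12$. Hence $\nu(\rho)=0$ and $\nu(1+\rho)=\frac14$, and
\[
\nu\Big(\frac{X-Y}{X+Y}-1\Big)=\nu\Big(\frac{-2\rho}{1+\rho}\Big)=\frac34 .
\]
So $\Pi$ is thin, and \eqref{fib} is proved.

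Since $c_{J+1}=0$, the restriction of $c_J$ to any block is a relation. By Lemma \ref{tree}(b), $4^JR$ lies in one block and the level divides $2^{2J+3}$. On this block \eqref{block} holds with $X=Y=0$. There are two cases.
\begin{itemize}
\item Active pairs occur for both parities of $a$. Each parity has either two active pairs, or a single one with $s_a=0$, which is not thin. So each contributes at least $F_{J+3}$ points, and $|R|\ge2F_{J+3}=\psi(2^{2J+3})$.
\item Only one parity occurs. Then the level divides $2^{2J+2}$, by Lemma \ref{tree}(b). A single active pair would have $s_a=d_a=0$, so both $\Pi_a$ and $\Pi_{a+2}$ are active. If both were thin, \eqref{block} would give $u_a/u_{a+2}=i$, contrary to $\nu(i-1)=\frac12$. Hence $|R|\ge F_{J+2}+F_{J+3}=\psi(2^{2J+2})$.
\end{itemize}
Monotonicity gives the lower bound.

\textit{Construction.} The values $(X,0)$ have the balanced lift $x_0=y_0=X/2$, which occupies one full pair. General values $(X,Y)$ have a balanced lift with $x_1=Y$, $s_0=X$ and $d_0=-\omega Y$, which occupies a full pair and a single point. By induction, $j$ lifts turn a single point into at most $F_{j+2}$ points and a full pair into at most $F_{j+3}$ points. Now lift the relations
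\[
\chi_{1/4}=\tfrac{1+i}{2}\chi_0+\tfrac{1-i}{2}\chi_{1/2},\qquad\chi_{1/8}-\chi_{5/8}=\omega(\chi_0-\chi_{1/2}),
\]
which have depths at least $2$ and $3$. We obtain depths at least $2j+2$ and $2j+3$, on at most $F_{j+4}$ and $2F_{j+3}$ points.\done

A finite family of non-zero vectors \emph{splits} if it can be divided into two non-empty subfamilies whose spans meet only in $0$. We use two published facts.
\begin{itemize}
\item[(M)] The family has a partition into \emph{components} such that its span is the direct sum of their spans, and any two vectors of one component lie in a common circuit within that component \cite[Propositions 4.1.2 and 4.2.1]{oxley}.
\item[(S)] If a family of at least two non-zero product tensors $x_{a,1}\otimes\dots\otimes x_{a,m}$ does not split, its span has dimension at least $1+\sum_j(d_j-1)$, where $d_j=\dim\operatorname{span}_a\{x_{a,j}\}$ \cite[Theorem 4]{lp}.
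\end{itemize}

\pf{thcircuit} Let $R$ be a circuit of level $q=\prod\ell^{n_\ell}$, translated so that $0\in R$. Write $r=\sum_\ell r_\ell$ with $r_\ell$ of $\ell$-power order. By the Chinese remainder theorem, $\chi_r=\bigotimes_\ell\chi_{r_\ell}$ as a function on $\Z/q\Z$.

The set $R_\ell=\{r_\ell:r\in R\}$ does not split, since a splitting of it would split $R$. It contains $0$ and an element of order $\ell^{n_\ell}$. By (M), it contains a circuit of level $\ell^{n_\ell}$. Thus $\ell^{n_\ell}\ne2$, and Lemmas \ref{odd} and \ref{two} show that the chirps of $R_\ell$ span a space of dimension at least $\psi(\ell^{n_\ell})-1$. Now (S) gives $|R|-1\ge1+\sum_\ell(\psi(\ell^{n_\ell})-2)$, that is, $|R|\ge\psi(q)$.

Conversely, let $R_1,R_2$ be circuits containing $0$, with coprime levels $q_1,q_2$. Their spans have coprime periods, so they meet exactly in the constants. Each $R_i\setminus\{0\}$ gives a basis of its span, and in this basis the constant $1$ has no zero coefficient. So the relations on $(R_1\cup R_2)\setminus\{0\}$ form a line, spanned by a relation of full support. This set is a circuit of level $q_1q_2$ and size $|R_1|+|R_2|-2$. Combining the smallest circuits of prime power level gives the size $\psi(q)$.\done

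\subsection*{A.2\quad Proof of the result on identifiability}
A vector is non-identifiable as soon as a subvector is non-identifiable in the correspondingly smaller model. A common shift of all rates does not affect identifiability.

\pf{thident} (a) Sufficiency follows from the remark just made. For necessity, let $\xi=\sum A_k\delta_{\beta_k}$, and let $\xi'\ne\xi$ be a measure with at most $p$ atoms and the same signal. Partition the support of $\xi-\xi'$ into components by (M). The restriction of $\xi-\xi'$ to each component is a relation, so each component has at least three points.

The two measures agree outside these components, and $\xi'$ has no more atoms than $\xi$. Hence some component $C$ contains no more atoms of $\xi'$ than of $\xi$. Take $I=\{k:\beta_k\in C\}$. Then $3\le|C|\le2|I|\le2p$, and the restriction of $\xi'$ to $C$ is a second representation. Any two points of $C$ lie in a circuit of size at most $2p$. By Theorem \ref{thcircuit}, their difference is in $\Gamma_p$.

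(b) Let $\vv\in\mathcal Z$. Then $\beta_1,\beta_2\in C$ and $|C|\le4$, so $q$ divides one of $3,4,5,8,9,12$. If $q\notin\{2,3,4\}$, no circuit of size three contains both rates. Then $C$ is one of the finitely many circuits of size four through $\beta_1$ and $\beta_2$, and its relation determines $A_2/A_1$.

Conversely, a circuit of size four through $\beta_1,\beta_2$ gives a non-identifiable ratio. A circuit of size three lets us exchange $e_{\beta_2}$ for the third chirp, whatever the amplitudes. It remains to find such circuits. In units of $2\pi$, the circuits $\{0,\frac13,\frac23\}$ and $\{0,\frac14,\frac12\}$ contain differences of orders $2,3,4$. Their combination $\{\frac13,\frac23,\frac14,\frac12\}$ contains differences of orders $6$ and $12$. The smallest circuits of levels $5,8,9$ contain differences of those orders. Multiplication by an integer prime to the level preserves circuits, by Galois conjugation. Together with translation, this reaches every pair of rates of the given order.

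Finally, suppose that $\vv_n\in\mathcal Z$ converge to an identifiable $\vv$. For large $n$, part (a) applies to $\vv_n$. Since $\Gamma_p$ is finite, along a subsequence the set $I$ is fixed, and so are the offsets of all rates in both representations from one chosen rate of $\vv_n$. In the limit, the $I$-part of $\mu_{\vv}$ lies in the span of the second set of at most $|I|$ chirps. Identifiability forces the two sets of offsets to coincide and their chirps to be independent. Then the two representations for $\vv_n$ coincide, a contradiction. So $\mathcal Z$ is closed.\done

\section*{Appendix B}
\subsection*{B.1\quad Proofs of the results for the LSEs}
Write $\mu^0=\mu_{\vv^0}$, $\Delta=\Delta_N$, $h=h_N$, $\lambda=\Delta^{2p-1}$ and $\tau_N=(\log N/N)^{1/2}$. Assumption \ref{ass2} gives $\Delta^{2p-2}\ge N^{-(p-1)/(2p-1)}$ for large $N$. Therefore
\begin{equation}\label{scales}
N^{-1/2}=o(\lambda),\qquad N^{-1/2}\log N=o(\Delta^{2p-2}).
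\end{equation}
We control the noise globally by $\eta_N$, and near the true rates by $\zeta_N$:
\begin{gather*}
Y_N(\alpha,\beta)=\max_{M\le N}\frac1N\Big|\sum_{t\le M}\epsilon(t)e^{-i(\alpha t+\beta t^2)}\Big|,\\
\eta_N=\sup_{\alpha,\beta}Y_N(\alpha,\beta),\qquad
\zeta_N=\sum_{k=1}^p\sum_{q\ge1}2^{-q}\sum_{a=1}^qY_N(2\pi a/q,\beta_k^0).
\end{gather*}
Note that $\zeta_N\le2p\eta_N$.

\begin{lemma}\label{noise}
Under Assumption \ref{ass1}, $E\zeta_N\le4p\sigma N^{-1/2}$. Almost surely, $\eta_N\le12\sigma\tau_N$ for all large $N$.
\end{lemma}
\textit{Proof:} The first bound follows from Doob's $L^2$ inequality. For the second we use self-normalization, as in \cite{bt}. Let $X_t$ be plus or minus the real or imaginary part of $\epsilon(t)e^{-i(\alpha t+\beta t^2)}$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives, for real $s$,
\[
E\exp\Big\{s\sum_{t\le M}X_t-\frac{s^2}2\sum_{t\le M}(X_t^2+EX_t^2)\Big\}\le1 .
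\]
The event $B_N=\{\|\epsilon\|_N^2\le2\sigma^2\}$ occurs almost surely for all large $N$. Markov's inequality yields
\[
P\Big(\sum_{t\le M}X_t\ge8\sigma\sqrt{N\log N},\ B_N\Big)\le e^{-(64/6)\log N}\le N^{-10}.
\]
Take a union over $M\le N$ and over a grid of mesh $N^{-3}$ in $(\alpha,\beta)$. This involves $O(N^7)$ events. On $B_N$, moving to the nearest grid point changes a sum by $O(1)$. The Borel--Cantelli lemma finishes the proof.\done

Let $E_N=\{\eta_N\le12\sigma\tau_N,\ \zeta_N\le N^{-1/4}\lambda^{1/2}\}$. By \eqref{scales} and Lemma \ref{noise}, $P(E_N)\to1$, and $\zeta_N=o(\lambda)$ on $E_N$. If $\Delta=1$, then $E_N$ occurs almost surely for all large $N$.

The next three lemmas are deterministic. For each $N$ we choose arbitrarily an outcome in $E_N$ and any other vectors involved. To prove a bound or a limit, it suffices to prove it along a further subsequence of any given subsequence. Since the choices are arbitrary, the conclusion is then uniform over them. Accordingly, we pass to subsequences freely.

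Take a finite list of sequences of rates $\beta_l=\beta_{l,N}$ that includes the true ones. Along a subsequence, $\beta_l=\beta_l^*+\rho_l$ with $\rho_l\to0$, and each $N^2(\rho_l-\rho_m)$ converges in $[-\infty,\infty]$. Put $l$ and $m$ in the same \emph{cluster} if this limit is finite and $\beta_l^*-\beta_m^*\in2\pi\Q$. A cluster is \emph{true} if it contains a true rate. In each cluster $K$ choose a member $\gamma_K$, taking a true rate if possible. Then
\[
\beta_l=\gamma_K+2\pi r_l+u_l/N^2\qquad(l\in K),
\]
where $r_l\in\Q/\Z$ is fixed and $u_l=u_{l,N}$ converges in $\mathbb R$. Let $q$ be a common denominator of the $r_l$. Let $\mathcal H$ be the space of $q$-periodic sequences, with the mean square norm.

\begin{lemma}\label{cluster}
Let $f=\sum_lB_le_{\beta_l}$ and $f_K=\sum_{l\in K}B_le_{\beta_l}$, and let $f'$ be another such combination. The following hold for large $N$, uniformly in the coefficients.
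\begin{enumerate}
\item[(a)] If $K\ne K'$, then $|\ip{f_K}{f'_{K'}}|=o(1)\|f_K\|_N\|f'_{K'}\|_N$.
\item[(b)] If $P=P_N$ is a polynomial of degree less than $|K|$ with bounded coefficients, then $\|\sum_{l\in K}B_lP(u_l)\chi_{r_l}\|_{\mathcal H}\le C\|f\|_N$.
\item[(c)] $|\ip\epsilon f|\le C\eta_N\|f\|_N$. If all clusters are true, then $|\ip\epsilon f|\le C\zeta_N\|f\|_N$.
\item[(d)] $\|f\|_N\le C\sup_\beta|\ip f{e_\beta}|$.
\end{enumerate}
\end{lemma}
\textit{Proof:} For $0\le j<|K|$, let $\phi_{K,j}$ solve $\prod_{l\in K}(\frac d{ds}-iu_l)\phi=0$ with $(-i)^m\phi^{(m)}(0)=\delta_{jm}$ for $0\le m<|K|$. These functions converge in $C^1[0,1]$ to a basis $\phi^*_{K,j}$ of solutions of the limiting equation. Since $e^{iu_ls}=\sum_ju_l^j\phi_{K,j}(s)$, we have
\[
f_K(t)=e_{\gamma_K}(t)\sum_{j<|K|}M_{K,j}(t)\,\phi_{K,j}(t^2/N^2),\qquad M_{K,j}=\sum_{l\in K}B_lu_l^j\chi_{r_l}\in\mathcal H .
\]
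Thus $f$ is a combination of the sequences
\begin{equation}\label{basis}
e_{\gamma_K}(t)\,e^{2\pi iat/q}\,\phi_{K,j}(t^2/N^2),\qquad1\le a\le q,
\end{equation}
whose coefficients are the Fourier coefficients of the $M_{K,j}$. By Lemma \ref{weyl} and partial summation, the Gram matrix of \eqref{basis} converges to a matrix that is block diagonal in $(K,a)$. Its blocks are the Gram matrices of the functions $\phi^*_{K,j}(x^2)$ in $L^2[0,1]$, so they are positive definite. Hence $\|f\|_N\asymp\max_{K,j}\|M_{K,j}\|_{\mathcal H}$, and (a) and (b) follow. By partial summation, the inner product of $\epsilon$ with \eqref{basis} is $O(Y_N(2\pi a/q,\gamma_K))$. This gives (c).

Suppose that (d) fails along a subsequence with $\|f\|_N=1$. We may assume that each $M_{K,j}$ has a limit $M^*_{K,j}$. Then $\Phi=\sum_jM^*_{K,j}\phi^*_{K,j}$ is non-zero for some $K$. For $l\in K$ and fixed real $u$,
\[
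0=\lim\ip f{e_{\gamma_K+2\pi r_l+u/N^2}}=\int_0^1\langle\Phi(x^2),\chi_{r_l}\rangle_{\mathcal H}\,e^{-iux^2}dx .
\]
By uniqueness of Fourier transforms, $\Phi(s)$ is orthogonal to every $\chi_{r_l}$, $l\in K$. It also lies in their span, so $\Phi=0$, a contradiction.\done

\begin{lemma}\label{stable}
Let $\vv^0\in\mathcal V(h,\delta)$. Let $\vv=\vv_N$ have a fixed number, at most $p$, of arbitrary components. Put $\rho=\|\mu_{\vv}-\mu^0\|_N$, and form the clusters of the rates of $\vv^0$ and $\vv$.
\begin{enumerate}
\item[(a)] If fewer than $p$ rates of $\vv$ lie in true clusters, then $\liminf\rho/\Delta^{2p-2}>0$.
\item[(b)] If $\vv$ has $p$ components and $\rho=o(\lambda)$, then $d_h(\vv,\vv^0)=O(\rho/\lambda)$.
\end{enumerate}
\end{lemma}
\textit{Proof:} For (a), suppose to the contrary that $\rho=o(\Delta^{2p-2})$ along a subsequence. A true cluster has at most $2p-1$ members in (a), and at most $2p$ in (b). So in both cases $\rho=o(\Delta^{|K|-1})$ for every true cluster $K$.

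We may assume that $A_k^0\to A_k^*$, and that all ratios $(u_l-u_m)/\Delta$ within a cluster converge in $[-\infty,\infty]$. Divide each cluster into \emph{groups}, joining $l$ and $m$ when this limit is zero. Let $S\subset K$ be a group containing a true index $k$. Let $I_S$ be its true indices and $I'_S$ its indices from $\vv$.

The vector $(A_l^*,2\pi r_l)_{l\in I_S}$ is identifiable. If it were not, we could replace each component $l\in I_S$ of $\vv^0$ by $(A_l^*,\gamma_K+2\pi r_l+u_k/N^2)$. This would give a point of $\mathcal Z$ at $d_h$-distance $o(1)$ from $\vv^0$.

Put $P(u)=\prod_{l\in K\setminus S}(u-u_l)$. Then $|P(u_k)|\ge c\Delta^{|K|-|S|}$ for some $c>0$, and $P(u_l)/P(u_k)\to1$ for $l\in S$. Apply Lemma \ref{cluster}(b) to $\mu_{\vv}-\mu^0$ and divide by $P(u_k)$. We get
\begin{equation}\label{span}
\sum_{l\in I'_S}A_l\frac{P(u_l)}{P(u_k)}\chi_{r_l}\longrightarrow\sum_{l\in I_S}A_l^*\chi_{r_l}.
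\end{equation}
So the right side lies in the span of the $\chi_{r_l}$, $l\in I'_S$. Identifiability forces $|I'_S|\ge|I_S|$. Summing over the groups shows that at least $p$ rates of $\vv$ lie in true clusters. This proves (a).

In (b) we must have $|I_S'|=|I_S|$ for every such group. By identifiability, the two lists of $r_l$ agree up to order and their chirps are independent. Match each true index $k$ with the index $k'\in I'_S$ that has the same $r_k$. Then \eqref{span} gives $A_{k'}\to A_k^*\ne0$.

Now $|S|\ge2$. Hence $|P(u_k)|\ge c\Delta^{2p-2}$, and Lemma \ref{cluster}(b) applies to $(u-u_k)P(u)$ as well as to $P$. Taking the coefficient of $\chi_{r_k}$ in the two resulting bounds gives
\[
|A_{k'}(u_{k'}-u_k)P(u_{k'})|\le C\rho,\qquad|A_{k'}P(u_{k'})-A_k^0P(u_k)|\le C\rho .
\]
The first bound yields $h^{-1}|\beta_{k'}-\beta_k^0|=|u_{k'}-u_k|/\Delta=O(\rho/\lambda)$. Since $P(u_{k'})/P(u_k)=1+O(|u_{k'}-u_k|/\Delta)$, the second yields $|A_{k'}-A_k^0|=O(\rho/\lambda)$.\done

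\begin{lemma}\label{level}
Under Assumption \ref{ass2}, there is a constant $C$ such that, for large $N$ and on $E_N$, every $\vv$ with $Q(\vv)\le Q(\vv^0)+1$ satisfies
\[
\|\mu_{\vv}-\mu^0\|_N+\lambda\,d_h(\vv,\vv^0)\le C(\zeta_N+N^{-1/2}).
\]
\end{lemma}
\textit{Proof:} With $\rho$ as above, the hypothesis gives $\rho^2\le2|\ip\epsilon{\mu_{\vv}-\mu^0}|+1/N$. By Lemma \ref{cluster}(c) and \eqref{scales}, $\rho=O(\tau_N)=o(\Delta^{2p-2})$. By Lemma \ref{stable}(a), all clusters are therefore true. The second part of Lemma \ref{cluster}(c) now gives $\rho=O(\zeta_N+N^{-1/2})=o(\lambda)$. Apply Lemma \ref{stable}(b).\done

\pf{thcons} Apply Lemma \ref{level} to $\hat\vv$. We have $P(E_N)\to1$ and $\zeta_N=O_p(N^{-1/2})$, which gives the first claim. If $\Delta=1$, then almost surely $E_N$ occurs for all large $N$ and $\zeta_N\to0$.\done

\pf{thlower} Give the rate $1+jh$ the amplitude $\binom{2p-1}{j}$, for $0\le j\le2p-1$. Let $\vv$ consist of the components with even $j$, and $\vv'$ of those with odd $j$. Both satisfy \eqref{suff} for large $N$, and $d_h(\vv,\vv')\ge1$. For $t\le N$,
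\[
|\mu_{\vv}(t)-\mu_{\vv'}(t)|=|1-e^{iht^2}|^{2p-1}\le\Delta^{2p-1}.
\]
So the Kullback--Leibler divergence between the two data laws is at most $N\Delta^{4p-2}/\sigma^2$, which is bounded along a subsequence. No test between them can then have both error probabilities tending to zero. A consistent estimator would provide such a test.\done

\pf{thclt} We use only that $Q(\hat\vv)\le\inf Q+o_p(1)$. Introduce the coordinates $z\in\mathbb R^{3p}$ formed by $z_k'=A_k-A_k^0\in\mathbb C$ and $z''_k=(\beta_k-\beta_k^0)/h$. With $x=t/N$, write $\mu_{\vv}-\mu^0=Jz+R(z)$, where
\[
Jz=\sum_k(z'_k+i\Delta A_k^0z''_kx^2)e_{\beta_k^0}.
\]
For $|z|\le1$, Taylor's formula gives $R(z)=\sum_k\phi_k(x)e_{\beta_k^0}$ with $\|\phi_k\|_{C^1[0,1]}\le C\Delta|z|^2$. By partial summation,
\begin{equation}\label{rem}
\|R(z)\|_N\le C\Delta|z|^2,\qquad|\ip\epsilon{R(z)}|\le C\zeta_N\Delta|z|^2 .
\end{equation}
The true rates are at least $\delta h$ apart, so $d_h(\vv,\vv^0)\asymp|z|$ for small $z$. Apply Lemma \ref{stable}(b) to an arbitrary sequence with $|z|=N^{-2}$. Using \eqref{rem} and linearity, we find that for large $N$,
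\begin{equation}\label{jac}
\|Jz\|_N\ge c\lambda|z|\qquad\text{for all }z.
\end{equation}

Let $z^*$ minimize $\|\epsilon-Jz\|_N$. Take a basis $\varphi_1,\dots,\varphi_{3p}$ of the range of $J$ that is orthonormal for $\re\ip\cdot\cdot$. The coordinates of $\sqrt{2N}Jz^*$ are $\sqrt{2N}\re\ip\epsilon{\varphi_j}$, and they have covariance $\sigma^2\bm I$. By \eqref{jac}, $\max_{t\le N}|\varphi_j(t)|\le C/\lambda=o(\sqrt N)$. The Lindeberg--Feller theorem shows that these coordinates converge to $\mathcal N_{3p}(0,\sigma^2\bm I)$.

Let $\hat z$ correspond to $\hat\vv$. By Lemma \ref{level} and \eqref{jac}, both $z=\hat z$ and $z=z^*$ are $O_p(N^{-1/2}/\lambda)$. For both,
\[
\Delta|z|^2=O_p\big(N^{-1}\Delta^{-(4p-3)}\big)=o_p(N^{-1/2}),
\]
because $N\Delta^{8p-6}\to\infty$. Both also satisfy $\|Jz\|_N=O_p(N^{-1/2})$; for $\hat z$ this follows from Lemma \ref{level} and \eqref{rem}. Hence \eqref{rem} gives $Q=N\|\epsilon-Jz\|_N^2+o_p(1)$ at both points. By Pythagoras' theorem,
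\[
N\|J(\hat z-z^*)\|_N^2=Q(\hat z)-Q(z^*)+o_p(1)\le o_p(1).
\]
The map $\sqrt{2N}Jz\mapsto(\vv-\vv^0)\bm{\mathcal D}^{-1}\mathcal E_N^{1/2}$ is a deterministic linear isometry. This proves the first assertion.

Now let $\vv^0$ be fixed. Partial summation gives $N^{-1}\sum_{t\le N}x^me^{i\beta t^2}\to g(\beta)/(m+1)$. In the variables \eqref{abw}, we have $a_k+iA_k^0b_kx^2=w_k+iA_k^0b_k(x^2-\frac13)$. The function $x^2-\frac13$ has mean $0$ and mean square $\frac4{45}$ on $[0,1]$. So the quadratic form of $\mathcal E_N/2$ converges to
\[
\bm w^{\mathsf H}G\bm w+\tfrac4{45}\,\bm b^\top H\bm b .
\]
This form is positive definite, because $G$ is. The limit density is proportional to the exponential of $-\sigma^{-2}$ times this form, which is the stated law.\done

\subsection*{B.2\quad Proofs of the results for the sequential LSEs}
For constant $P$, the next lemma is due to Hardy and Littlewood \cite{hl}.

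\begin{lemma}\label{omega}
If $P$ is a non-zero periodic sequence and $\alpha$ is irrational, then $S(N)=\sum_{t\le N}P(t)e^{2\pi i\alpha t^2}$ is not $o(\sqrt N)$.
\end{lemma}
\textit{Proof:} Let $P$ have period $m$ and, after scaling, mean square $1$. There are fractions $a/q$ in lowest terms, with $q$ arbitrarily large, such that $|\alpha-a/q|<q^{-2}$. Put $M=mq$ and
\[
U(n)=\sum_{t=1}^MP(t)e^{2\pi i(at^2/q-nt/M)}.
\]
By Parseval's identity, the mean of $|U(n)|^2$ over $n$ modulo $M$ is $M$. The substitution $t\mapsto t+m$ gives $|U(n)|=|U(n-2am^2)|$. So $|U|$ has the period $\gcd(2am^2,mq)\le2m^2$. Hence $|U(n)|\ge\sqrt M$ for some $0\le n<2m^2$. The function $e^{2\pi i((a/q-\alpha)t^2-nt/M)}$ has total variation at most $6\pi m^2$ on $[0,M]$. Partial summation gives $\max_{N\le M}|S(N)|\ge\sqrt M/(1+6\pi m^2)$.\done

\pf{thseq} (a) Define $a_k,b_k,w_k$ as in \eqref{abw}, now for the sequential estimator. Under either hypothesis they are $O_p(1)$, and $w_k$ has a centred limit law. The second absolute moment of that law is $\sigma^2$ or $\sigma^2(G^{-1})_{kk}$. Since $G_{kk}=1$, it is at least $\sigma^2$. Put
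\[
\xi_k=\sqrt N\ip\epsilon{e_{\beta_k^0}},\qquad S_k=N^{-1/2}\sum_{t\le N}\sum_{l>k}A_l^0e^{i(\beta_l^0-\beta_k^0)t^2}.
\]
By \eqref{seq}, $\ip{y-\sum_{l\le k}\breve A_le_{\breve\beta_l}}{e_{\breve\beta_k}}=0$. Uniformly in $x=t/N$, we have $e_{\breve\beta_l}=e_{\beta_l^0}\big(1+iN^{-1/2}b_lx^2+O_p(1/N)\big)$. Substituting this and multiplying by $\sqrt N$ gives
\begin{equation}\label{expand}
\sum_{l\le k}G_{kl}w_l=\xi_k+S_k-\frac i3b_k\sum_{l>k}G_{kl}A_l^0+o_p(1).
\end{equation}
Thus the deterministic sequence $S_k$ is bounded. Since $N^{-1/2}S_k\to\sum_{l>k}G_{kl}A_l^0$, this last sum is zero.

Let $\Lambda$ be the lower triangular part of $G$, including its unit diagonal, so that $G=\Lambda+\Lambda^{\mathsf H}-\bm I$. Then \eqref{expand} reads $\bm w=\Lambda^{-1}\bm\xi+\Lambda^{-1}\bm S+o_p(1)$. The vector $\bm\xi$ tends to a centred complex normal law with covariance $\sigma^2G$. Since each $w_k$ has a centred limit, $\bm S\to0$. With $B=\bm I-\Lambda^{-1}$, the limit covariance of $\bm w$ is
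\[
\sigma^2\Lambda^{-1}G(\Lambda^{-1})^{\mathsf H}=\sigma^2(\bm I-BB^{\mathsf H}).
\]
Its diagonal entries are at least $\sigma^2$. Hence $B=0$ and $G=\bm I$.

Since $S_{p-1}\to0$, Lemma \ref{omega} shows that $\beta_p^0-\beta_{p-1}^0$ has finite order. Suppose that $p\ge3$. Then $P(t)=A_p^0+A_{p-1}^0e^{i(\beta_{p-1}^0-\beta_p^0)t^2}$ is periodic and non-zero. Since $S_{p-2}\to0$, the lemma shows that $\beta_p^0-\beta_{p-2}^0$ also has finite order. By \eqref{gauss} and $G=\bm I$, all three differences among the last three rates have order congruent to $2$ modulo $4$. This is impossible, because the sum of two such elements has odd order. So $p=2$, and \eqref{gauss} gives $q\equiv2\pmod4$.

(b) Here $G=\bm I$, and $\vv^0$ is identifiable by Theorem \ref{thident}(b). We first show that
\begin{equation}\label{ghost}
\big|A_1^0g(\beta_1^0-\gamma)+A_2^0g(\beta_2^0-\gamma)\big|<|A_1^0|\qquad\text{for }\gamma\ne\beta_1^0 .
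\end{equation}
This is clear if one of the Gauss sums vanishes. If one argument has odd order, the other has order congruent to $2$ modulo $4$, so its Gauss sum vanishes. It remains to treat the case where both orders are divisible by $4$. Let $m_1,m_2$ be their odd parts. Their least common multiple is divisible by $q/2\ge7$. So either both are at least $3$, or one is at least $7$. By \eqref{gauss}, the moduli of the two Gauss sums add up to at most $\max(2/\sqrt6,\ 1/\sqrt2+1/\sqrt{14})<1$. This proves \eqref{ghost}.

Fix an outcome with $\eta_N\to0$. Along a subsequence, $\breve\beta_1\to\gamma$ and $N^2(\breve\beta_1-\gamma)\to u\in[-\infty,\infty]$. By Lemma \ref{weyl} and partial summation,
\[
\breve A_1\to\big(A_1^0g(\beta_1^0-\gamma)+A_2^0g(\beta_2^0-\gamma)\big)\int_0^1e^{-iux^2}dx,
\]
where the integral is read as $0$ for infinite $u$. But $|\breve A_1|\ge|\ip y{e_{\beta_1^0}}|\to|A_1^0|$. Hence $\gamma=\beta_1^0$ and $u=0$. So almost surely $\breve A_1\to A_1^0$ and $N^2(\breve\beta_1-\beta_1^0)\to0$.

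Let $Q_1$ be the one-component residual sum of squares for $y$. Then
\[
Q(\bm\theta_1,\bm\theta_2)=Q_1(\bm\theta_1)+Q_1(\bm\theta_2)-N\|y\|_N^2+X(\bm\theta_1,\bm\theta_2),
\]
where $X=2\re\big(A_1\overline{A_2}\sum_{t\le N}e^{i(\beta_1-\beta_2)t^2}\big)$. The sequence $e_{\beta_1^0-\beta_2^0}$ is periodic with mean zero, so its partial sums are bounded. By partial summation, $X(\vv)-X(\vv^0)\to0$ whenever $A_k\to A_k^0$ and $N^2(\beta_k-\beta_k^0)\to0$ for $k=1,2$. Now $\breve{\bm\theta}_1$ minimizes $Q_1$, and $\breve{\bm\theta}_2$ minimizes $Q(\breve{\bm\theta}_1,\cdot)$. With Theorem \ref{thcons}, we get
\[
Q(\breve\vv)\le Q(\breve{\bm\theta}_1,\hat{\bm\theta}_2)\le Q(\hat\vv)+o(1)\qquad\text{a.s.}
\]
So the proof of Theorem \ref{thclt} applies to $\breve\vv$.\done

\subsection*{B.3\quad Proof of the result for the refitted sequential LSEs}

\pf{threfit} It suffices to show that $\check p=p$ and $Q(\check\vv)\le\inf Q+1/N$ on $E_N$ for all large $N$. We use the subsequence convention of B.1. Run the procedure up to $f_p$, ignoring the stopping rule. Form the clusters of all true rates, centres and fitted rates.

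Let $k<p$ and $\rho_k=\|\mu^0-f_k\|_N$. By Lemma \ref{stable}(a) and \eqref{scales}, $N^{-1/2}\log N=o(\rho_k)$. The function $\beta\mapsto\ip{y-f_k}{e_\beta}$ is a trigonometric polynomial of degree at most $N^2$. By Bernstein's inequality, its maximum modulus on the grid is at least $1-\pi/8$ times its supremum. Lemma \ref{cluster}(d) and the bound $\eta_N=O(\tau_N)$ now show that the procedure does not stop at stage $k$, and that
\begin{equation}\label{peak}
|\ip{\mu^0-f_k}{e_{\gamma_{k+1}}}|\ge c\rho_k\qquad\text{for some }c>0.
\end{equation}

Let $I_k$ be the set of true components whose cluster contains a member of $\mathcal C_k$. These sets increase with $k$. Since $L_N\to\infty$, for large $N$ the windows of $\mathcal C_k$ contain the $N^{-2}$-neighbourhood of each $\beta_l^0$, $l\in I_k$.

We claim that $|I_k|\ge k$ for $0\le k\le p$. If not, there is a $k<p$ with $I_{k+1}=I_k$ and $|I_k|=k$. Write $\mu^0=\mu'+\mu''$, where $\mu'$ consists of the components in $I_k$. Put $w=\mu'-f_k$. The rates of $f_k$ and $\gamma_{k+1}$ belong to $\mathcal C_{k+1}$, and $I_{k+1}=I_k$. So neither $w$ nor $e_{\gamma_{k+1}}$ involves a cluster of $\mu''$. By Lemma \ref{cluster}(a), $\|\mu''\|_N\le(1+o(1))\rho_k$.

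For $k\ge1$ the signal $\mu'$ competes in the minimization that defines $f_k$, and for $k=0$ we have $w=0$. Hence $\|w+\mu''+\epsilon\|_N^2\le\|\mu''+\epsilon\|_N^2+N^{-2}$. Expanding and using Lemma \ref{cluster}(a) and (c), we get
\[
\|w\|_N^2\le\big(o(\rho_k)+O(\tau_N)\big)\|w\|_N+N^{-2}.
\]
Thus $\|w\|_N=o(\rho_k)$. It follows that $|\ip{w+\mu''}{e_{\gamma_{k+1}}}|=o(\rho_k)$, which contradicts \eqref{peak}. The claim is proved, so $I_p$ contains all the components.

By Lemma \ref{level}, for large $N$ every $\vv$ with $Q(\vv)\le Q(\vv^0)$ has $d_h(\vv,\vv^0)\le1$. Every such vector therefore competes in the minimization that defines $f_p$. So the restricted infimum equals the global one, and the parameter vector of $f_p$ is an LSE. Using Lemma \ref{level} once more,
\[
\sup_\beta|\ip{y-f_p}{e_\beta}|\le\eta_N+\|\mu^0-f_p\|_N=O(\tau_N)=o(N^{-1/2}\log N).
\]
Hence the procedure stops at $k=p$.\done

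\end{document}
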